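\documentclass[12pt]{amsart}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{Lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Ge}{\mathcal{L}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title[Worst case Poincar\'e constants for compact PJMP]{Worst case Poincar\'e constants for the semigroup of compact degenerate pure jump Markov processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how large the constant in the Poincar\'e inequality for the semigroup of a compact network of $N$ spiking neurons must be, if it is to hold for all synaptic weights and all initial configurations. When the intensity is a constant $\lambda$, the best constant satisfies $\log(1+\lambda C_N(t))=N\Psi(\lambda t)+O(\log N)$ uniformly in $t$, for an explicit function $\Psi$. Up to powers of $N$, it peaks at $2^N$ when $\lambda t=\log 2$. It returns to polynomial size only at times of order $N\log N$, although the process mixes in time $O(\log N)$. The lower bound holds for every monotone or continuous intensity bounded away from zero, and also for the weaker Poincar\'e type inequality that Hodara and Papageorgiou proved on the domain of the invariant measure.
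\end{abstract}

\maketitle

\section{Introduction}

The purpose of this paper is to find the limits of the semigroup inequalities of Hodara and Papageorgiou \cite{H-P} for a network of $N$ spiking neurons of Galves--L\"ocherbach type \cite{G-L}. For an initial configuration $x$ in the domain of the invariant measure and for $t$ large enough, they obtain
\begin{equation}\label{type}
\Var_{P_t}(f)(x)\leq \gamma\, P_t\Gamma(f,f)(x)+\beta\int_0^tP_r\Gamma(f,f)(x)\,dr,
\end{equation}
where $\beta=2$ and $\gamma$ is a cubic polynomial in $t$ whose coefficient depends on the network. One would like to remove the integral, so as to have the classical inequality
\begin{equation}\label{local}
\Var_{P_t}(f)(x)\leq C\, P_t\Gamma(f,f)(x),
\end{equation}
and to have a constant of moderate size that does not depend on the synaptic weights.

At first we construct networks, with arbitrarily weak synapses, for which the constant $\gamma$ in \eqref{type} is exponentially large in $N$ at any given positive time. Then we show that \eqref{local} does hold from every initial configuration, with a constant that is bounded in time, independent of the weights and at most exponential in $N$. When the intensity is constant the two bounds match, and we obtain the exact exponent at all times.

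We begin with the features of the neural system that are responsible for this behaviour. The notation and the precise statements are in subsection \ref{results}.

\subsection{the neuroscience framework}
In the models that originate from \cite{G-L}, a neuron accumulates in its membrane potential the inputs it receives from the other neurons, and it spikes at a rate determined by that potential. A spike sends the potential back to zero. Each neuron therefore holds a record of the activity of the network since its own last spike. In the compact model of \cite{H-P} and \cite{P} the potential has a ceiling, and an input that would take it above the ceiling is discarded.

A single neuron forgets its record in a time of order one. However, all the neurons may record the same event, and then the network remembers it until every one of them has spiked. Moreover, a neuron close to the ceiling still accepts small inputs while it discards larger ones, and so its potential depends on the order in which the inputs arrive. Our examples combine these two effects.

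\subsection{the model}
Let $N\geq2$, $m>0$ and $D=[0,m]^N$. Given weights $W_{j\to i}\geq0$, $j\neq i$, we consider the pure jump Markov process (PJMP) $X_t=(X^1_t,\dots,X^N_t)$ on $D$ with generator
\begin{equation}\label{gen}
\Ge f(x)=\sum_{j=1}^N\phi(x^j)\left[f(\Delta_j(x))-f(x)\right],
\end{equation}
where
\begin{equation}\label{jump}
(\Delta_j(x))^i=\begin{cases}
x^i+W_{j\to i}& i\neq j\text{ and }x^i+W_{j\to i}\leq m,\\
x^i& i\neq j\text{ and }x^i+W_{j\to i}> m,\\
0& i=j.
\end{cases}
\end{equation}
The ceiling is tested on the neuron that receives the input, as in \cite[(1.3)]{P}. This is the rule that keeps the process in $D$; the corresponding formula of \cite{H-P} has a misprinted index. The intensity $\phi$ is a Borel function such that
\begin{equation}\label{phi}
0<\delta\leq\phi(u)\leq\Lambda<\infty,\qquad u\in[0,m].
\end{equation}
On $[0,m]$, which is the only range that matters, this implies the further condition $\phi(u)>cu$ of \cite{H-P}. We write $\pi$ for the invariant measure and $\hat D=\{x:\pi(x)>0\}$ for its domain.

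\subsection{Poincar\'e type inequalities}\label{results}
For a bounded function $f$ let $P_tf(x)=\E^xf(X_t)$ and $\Var_{P_t}(f)=P_t(f^2)-(P_tf)^2$. The carr\'e du champ is
\[
\Gamma(f,f)(x)=\frac12\sum_{j=1}^N\phi(x^j)\left[f(\Delta_j(x))-f(x)\right]^2 .
\]
We fix $m$ and $\phi$ and define two constants:
\begin{itemize}
\item $C_N(t)$ is the smallest $C$ such that \eqref{local} holds for all weights, all $x\in D$ and all bounded $f$;
\item $G_N^\beta(t)$ is the smallest $\gamma\geq0$ such that \eqref{type} holds for all weights, all $x\in\hat D$ and all bounded $f$.
\end{itemize}
Clearly $G^\beta_N(t)\leq C_N(t)$ for every $\beta\geq0$.

For processes with independent increments, inequalities such as \eqref{local} hold with a constant proportional to $t$ (see \cite{A-L} and \cite{W-Y}). The closest results to ours are those of \cite{H-P}. Theorem 1.3 there gives \eqref{type} with $\gamma=8\theta^2M^2Nt^3$, where $M$ bounds the total spiking rate and $1/\theta$ is a lower bound for the transition probabilities on $\hat D$. In particular $\theta\geq|\hat D|$, which is unbounded as the weights vary, even for fixed $N$. A modified log-Sobolev type inequality with additional terms was later obtained in \cite{P}, and the model without a ceiling was treated in \cite{H-P2}. Both have cubic coefficients that depend on the transition probabilities. For general finite chains, Poincar\'e inequalities away from equilibrium are studied in \cite{H-M-S}, and Pedrotti and Salez \cite{P-S} bound the width of the mixing window by the constant of a local Poincar\'e inequality. We know of no earlier lower bound for the constants of \eqref{type} or \eqref{local} in this model.

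To state the results we need one function. Let $\psi(z)=z\log z-z+1$, with $\psi(0)=1$. For $0<\tau\leq t$ put
\begin{equation}\label{AB}
\begin{gathered}
\rho=\frac1{1-e^{-\tau}},\qquad s=\rho\,(t-\tau),\\
A=t\,\psi(s/t),\qquad B=\log\rho+(t-\tau)\psi(\rho).
\end{gathered}
\end{equation}
For $t>\log2$ there is exactly one $\tau\in(0,t)$ for which $s<t$ and $A=B$. With this $\tau$, define
\[
\Psi(t)=\begin{cases}t,&0<t\leq\log2,\\ A=B,&t>\log2.\end{cases}
\]
We show in Lemma \ref{Psi} that $\Psi$ is positive and continuous, that it decreases after $\log 2$, and that
\begin{equation}\label{tail}
\Psi(t)\sim\frac{(\log t)^2}{8t}\qquad\text{as }t\to\infty .
\end{equation}

Our first result is the lower bound.

\begin{theorem}\label{lower}
Consider the PJMP \eqref{gen}--\eqref{phi} and suppose that $\lambda=\lim_{u\uparrow m}\phi(u)$ exists. There is a constant $K$, depending only on $\Lambda/\delta$, such that for all $N\geq2$, $t>0$ and $\beta\geq0$,
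\[
\log\left(1+\lambda\, G_N^\beta(t)\right)\geq N\Psi(\lambda t)-K(1+\beta)\log N .
\]
This remains true if the weights are required to be smaller than any prescribed positive number.
\end{theorem}

The limit $\lambda$ exists whenever $\phi$ is monotone or continuous. At a fixed time, the lower bound keeps its exponent as long as $\beta=o(N/\log N)$. This range is optimal up to the logarithm, since a standard martingale estimate, recalled in \eqref{dynkin}, gives $G_N^\beta(t)=0$ for $\beta\geq2(1+\sqrt{N\Lambda t})^2$.

In the opposite direction we have the classical inequality \eqref{local} from every initial configuration.

\begin{theorem}\label{upper}
Consider the PJMP \eqref{gen}--\eqref{phi}. For all $N\geq2$ and $t>0$,
\begin{align}
C_N(t)&\leq 2t\,e^{N\Lambda t},\label{up1}\\
C_N(t)&\leq 16N\min\{t,1/\Lambda\}\left(e^2\Lambda/\delta\right)^N,\label{up2}
\end{align}
and, with an absolute constant $K$,
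\begin{equation}\label{up3}
\log\left(1+\Lambda\, C_N(t)\right)\leq N\Psi(\Lambda t)+K\log N+KN\log(2+\Lambda t)\log\frac\Lambda\delta .
\end{equation}
\end{theorem}

Thus neither the growth in $t$ nor the integral term of \eqref{type} is needed. What cannot be avoided is the exponential dependence on $N$: for every $\phi$ as in Theorem \ref{lower}, $\sup_tC_N(t)$ grows exponentially in $N$. For a constant intensity the last term of \eqref{up3} vanishes and the two theorems meet.

\begin{cor}\label{sharp}
Let $\phi\equiv\lambda$ on $[0,m]$. Then, uniformly in $t>0$,
\begin{equation}\label{exact}
\log\left(1+\lambda\, C_N(t)\right)=N\Psi(\lambda t)+O(\log N).
\end{equation}
In particular:
\begin{enumerate}
\item[(a)] both $\sup_t\lambda C_N(t)$ and $\lambda C_N(\lambda^{-1}\log2)$ are of the form $2^Ne^{O(\log N)}$ as $N\to\infty$;
\item[(b)] for times $t_N\geq1/\lambda$, the sequence $C_N(t_N)$ is bounded by a power of $N$ if and only if $\liminf_N t_N/(N\log N)>0$.
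\end{enumerate}
The same statements hold for $G_N^\beta$, for every fixed $\beta\geq0$.

If instead $\phi$ is continuous and nondecreasing, then \eqref{exact} holds with $\lambda=\phi(m)$, uniformly in $0<t\leq\lambda^{-1}\log2$.
\end{cor}

Part (b) should be compared with the speed of convergence to equilibrium. When $\phi\equiv1$, two copies of the process driven by the same spikes coincide as soon as every neuron has spiked. So the law of $X_t$ is within $Ne^{-t}$ of $\pi$ in total variation, for all weights and initial configurations. At time $t=N$ this distance is exponentially small, and yet
\[
C_N(N)=\exp\left(\left(\tfrac18+o(1)\right)(\log N)^2\right).
\]

The formula for $\Psi$ has the following interpretation, for $\phi\equiv1$. In our example the network records whether its first $k\approx Ns$ spikes were all emitted by the same neuron. Given that they were, the carr\'e du champ detects this at time $t$ in only two situations. Either the record has just been made, which has probability about $e^{-NA}$, or it is about to be erased from the last neurons that hold it, which has probability about $e^{-NB}$. The best $k$ makes the larger of these probabilities as small as possible. Theorem \ref{upper} shows that, for a constant intensity, no other network or function does substantially better.

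These are worst case statements. The weights in the example depend on $N$ and $t$, and for large $t$ the recorded event is very rare. The example also uses the fact that in \eqref{jump} an excessive input is discarded rather than truncated. For nonconstant intensities we do not determine the exponent beyond the range given in Corollary \ref{sharp}.

Theorem \ref{lower} is proved in section \ref{seclower}, Theorem \ref{upper} in section \ref{secupper} and the corollary in section \ref{seccor}.

\section{proof of the lower bound on the domain of the invariant measure}\label{seclower}

Dividing $\phi$ by $\lambda$ multiplies $t$ and $\gamma$ by $\lambda$ and leaves $\beta$ unchanged, so in this section we assume $\lambda=1$. We put
\[
\nu=\phi(0)\leq\Lambda/\delta,\qquad d=N-1,\qquad M=d+\nu,\qquad R=\lfloor4\beta\rfloor+1 .
\]
The value of the constant $K$ may change from line to line.

\subsection{Technical results}
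We first study the function $\Psi$. After the next lemma, $\tau,\rho,s,A,B$ will always denote the quantities \eqref{AB} at the value of $\tau$ that defines $\Psi(t)$. For $t\leq\log2$ we take $\tau=t$, so that $s=0$ and $A=t\leq\log2\leq B$. In all cases
\begin{equation}\label{both}
A=\Psi(t)\leq B\qquad\text{and}\qquad0\leq t-s\leq\tau .
\end{equation}
We will also use the identities
\begin{equation}\label{AB2}
A=t-s-s\log(t/s),\qquad B=\log\rho-(\rho-1)(t-\tau)+s\log\rho .
\end{equation}

\begin{Lemma}\label{Psi}
The function $\Psi$ is well defined, positive and continuous. It is strictly decreasing on $[\log2,\infty)$, so that $\Psi\leq\log2$, and it satisfies \eqref{tail}. Moreover $\tau\leq K\log(2+t)$ with an absolute constant $K$, and for $t>\log2$ we have $\rho\leq2$, that is, $\tau\geq\log2$.
\end{Lemma}

\begin{proof}
Fix $t>\log2$. As $\tau$ runs over $(0,t]$, $s$ decreases from $\infty$ to $0$ with a negative derivative, and it equals $t$ at the point $\tau_0$ where $\tau_0e^{\tau_0}=t$. From \eqref{AB2} and $\mathrm d\rho=-\rho(\rho-1)\,\mathrm d\tau$ we get, with $z=s/t$,
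\begin{equation}\label{diff}
\mathrm dA=(1-z)\,\mathrm dt+\log z\;\mathrm ds,\qquad \mathrm dB=-(\rho-1)\,\mathrm dt+\log\rho\;\mathrm ds .
\end{equation}
Hence $A-B$ has a positive derivative in $\tau$ on $(\tau_0,t)$. It is negative at $\tau_0$, where $A=0$, and it equals $\log(e^t-1)>0$ at $\tau=t$. So it has a unique zero in $(\tau_0,t)$, which depends smoothly on $t$. Eliminating $\mathrm ds$ in \eqref{diff} gives
\[
(\log\rho-\log z)\,\Psi'(t)=(1-z)\log\rho+(\rho-1)\log z<0,
\]
because $\log\rho<\rho-1$ and $\log z<z-1$. Furthermore
\[
0<-\log(1-e^{-t})\leq\log\rho\leq\Psi(t)\leq t .
\]
This shows that $\Psi$ is continuous at $\log2$. Therefore $\Psi\leq\log2$, and then $\rho\leq2$.

Now let $t\to\infty$. At the point $\tau=\log t$ we have $A\sim(\log t)^2/(2t)$ and $B=O(1/t)$. So for large $t$ the zero of $A-B$ lies between $\tau_0\sim\log t$ and $\log t$. Together with $\tau\leq t$, this proves the bound on $\tau$. Put $y=t(\rho-1)$. Then $t-s=\rho\tau-y\geq0$, so $y=O(\log t)$. Since $\psi(z)\sim(z-1)^2/2$ near $z=1$,
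\[
2tA\sim(\rho\tau-y)^2,\qquad 2tB\sim2y+y^2 .
\]
The equation $A=B$ forces $y\sim\tau/2\sim(\log t)/2$, and \eqref{tail} follows.
\end{proof}

For the rest of this subsection we assume $d\geq2R$. We now construct the network. Fix integers $n\geq k\geq1$ and put
\[
b=\sqrt2\,N,\qquad b_i=\frac b{i-1}\quad(2\leq i\leq N),\qquad\varepsilon=\frac m{n+b}.
\]
Every $b_i$ is irrational and larger than $1$. For distinct $i,j\geq2$ define
\begin{equation}\label{weights}
W_{j\to1}=0,\qquad W_{1\to i}=\varepsilon,\qquad W_{j\to i}=\varepsilon b_i .
\end{equation}
All the weights tend to zero as $n\to\infty$. We say that a neuron $i\geq2$ is in state $(u,v)$ if its potential is $\varepsilon(u+vb_i)$ with nonnegative integers $u$ and $v$. Since $b_i$ is irrational, the potential determines the state. We call the neuron \emph{locked} if $v=i-2$ and $u\geq n+1$, and we denote by $S(y)$ the number of locked neurons in the configuration $y$. The initial configuration $x$ is the one in which $x^1=0$ and every neuron $i\geq2$ is in state $(n+1-k,\,i-2)$.

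\begin{Lemma}\label{network}
For the weights \eqref{weights} we have $x\in\hat D$, and the process started from $x$ has the following properties.
\begin{enumerate}
\item[(i)] A locked neuron stays locked until it spikes.
\item[(ii)] If the first $k$ spikes all come from neuron $1$, then the neurons $2,\dots,N$ all become locked at the $k$-th spike, and none is locked before.
\item[(iii)] Otherwise, no neuron is locked before its own first spike.
\item[(iv)] After a neuron spikes, it needs at least $n+1$ further spikes of neuron $1$ to become locked.
\end{enumerate}
\end{Lemma}

\begin{proof}
A neuron $i$ in state $(u,i-2)$ has potential $\varepsilon(u+b-b_i)$, while $m=\varepsilon(n+b)$. So it accepts the input $\varepsilon b_i$ if and only if $u\leq n$, and in that case it also accepts the input $\varepsilon$. This gives (i) and (ii). If some $j\geq2$ spikes before the $k$-th spike of neuron $1$, then at the first such spike every other neuron $i\geq2$ passes to $v=i-1$. As $v$ cannot decrease until $i$ spikes, (iii) follows. Property (iv) holds because a spike resets the state to $(0,0)$.

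Finally, start from any configuration, let the neurons $N,N-1,\dots,2$ spike in this order, and then let neuron $1$ spike $n+1-k$ times. After its own spike, neuron $i$ receives $i-2$ inputs $\varepsilon b_i$ and then $n+1-k$ inputs $\varepsilon$, and it accepts all of them. The resulting configuration is $x$. By \eqref{phi}, $\PP^y(X_1=x)>0$ for every $y\in D$, and so $\pi(x)>0$.
\end{proof}

Our test function is
\[
f=g(S),\qquad g(j)=\min\left\{1,\frac jR,\frac{d-j}R\right\}.
\]
The two slopes of $g$ are there to make the integral term of \eqref{type} small. To describe $f(X_t)$ for large $n$, let $\sigma$ be a sum of $k$ independent exponential variables of rate $M$. Let $\zeta_1,\dots,\zeta_d$ be exponential variables of rate $1$, independent of each other and of $\sigma$, and put
\[
Z_r=\#\{i:\sigma+\zeta_i>r\},\qquad\eta=\PP(Z_t\leq R)+\PP(Z_t>d-R),\qquad q=\frac\nu M .
\]

\begin{Lemma}\label{limit}
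Fix $N,k,R$ and $t$, and let $n\to\infty$. Then
\begin{gather*}
\lim\Var_{P_t}(f)(x)\geq q^k(1-q)(1-\eta),\\
\lim P_t\Gamma(f,f)(x)\leq q^k\,\frac{N\eta}2,\qquad\lim\int_0^tP_r\Gamma(f,f)(x)\,dr\leq\frac{q^k}R .
\end{gather*}
\end{Lemma}

\begin{proof}
The potential of neuron $1$ stays at $0$, so its spikes form a Poisson process of rate $\nu$. The event $\Omega_n$ that it spikes fewer than $n$ times in $[0,t]$ has probability tending to $1$. Since $f$ and $\Gamma(f,f)$ are bounded uniformly in $n$, we may work on $\Omega_n$. There, by Lemma \ref{network}(iv), a neuron that has spiked is not locked at any later time $r\leq t$, and one more spike cannot lock it.

Let $H_r$ be the event that there are at least $k$ spikes in $[0,r]$ and that the first $k$ come from neuron $1$. On $\Omega_n\setminus H_r$ we have $S(X_r)=0$, and any further spike leads to $S\in\{0,d\}$. As $g(0)=g(d)=0$, both $f$ and $\Gamma(f,f)$ vanish at $X_r$. On $\Omega_n\cap H_r$ the locked neurons are exactly those $i\geq2$ that have not yet spiked, and
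\[
\Gamma(f,f)(X_r)=\frac12\sum_{i\text{ locked}}\phi(X^i_r)\left[g(S(X_r)-1)-g(S(X_r))\right]^2 .
\]

A neuron in state $(u,i-2)$ with $u\geq n+1-k$ has its potential in $[m-\varepsilon(b+k),m)$. The value $m$ is excluded because $b_i$ is not an integer. So the rate of such a neuron tends to $1$ as $n\to\infty$, uniformly in $u$. By thinning, we can couple the process with one in which all these rates equal $1$, so that the two agree on $[0,t]$ with probability tending to $1$. In the latter process the first $k$ spikes come from neuron $1$ with probability $q^k$. Given this event, the $k$-th spike occurs at a time distributed as $\sigma$, and the other neurons then spike for the first time after independent exponential delays of rate $1$. Consequently
\[
P_tf(x)\to q^k\,\E g(Z_t),\qquad P_t(f^2)(x)\to q^k\,\E [g(Z_t)^2],
\]
and for $r\leq t$
\begin{equation}\label{gammalim}
P_r\Gamma(f,f)(x)\to\frac{q^k}2\,\E\left[Z_r\left(g(Z_r-1)-g(Z_r)\right)^2\,1_{\{\sigma\leq r\}}\right].
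\end{equation}

The limit of the variance is at least $q^k(1-q^k)\E [g(Z_t)^2]$, and $\E [g(Z_t)^2]\geq1-\eta$. This is the first bound. The second follows from \eqref{gammalim}, since $g(j-1)=g(j)$ for $R<j\leq d-R$. For the third, note that after time $\sigma$ the process $Z$ spends a mean time $1/j$ at each $j\in\{1,\dots,d\}$. So the integral over $r\in[0,\infty)$ of the right hand side of \eqref{gammalim} is
\[
\frac{q^k}2\sum_{j=1}^d\left(g(j-1)-g(j)\right)^2=\frac{q^k}R,
\]
and we conclude by bounded convergence.
\end{proof}

It remains to choose $k$ so that $\eta$ is small.

\begin{Lemma}\label{eta}
Let $k=\lfloor Ms\rfloor+1$ and $d'=d-R$. Then
\[
\PP(Z_t\leq R)\leq N^Re^{-d'B},\qquad\PP(Z_t>d-R)\leq N^Re^{-d'A+(R+\nu+1)\tau}.
\]
\end{Lemma}

\begin{proof}
The function $u\mapsto\log(1-e^{-u})$ is concave, with value $-\log\rho$ and derivative $\rho-1$ at $u=\tau$. Hence $1-e^{-u}\leq\rho^{-1}e^{(\rho-1)(u-\tau)}$ for $u\geq0$. If $Z_t\leq R$, then $\sigma+\zeta_i\leq t$ for at least $d'$ indices $i$. A union bound gives
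\[
\PP(Z_t\leq R)\leq\binom dR\E\left[(1-e^{-(t-\sigma)})^{d'}1_{\{\sigma\leq t\}}\right]\leq N^R\rho^{-d'}e^{d'(\rho-1)(t-\tau)}\,\E e^{-d'(\rho-1)\sigma}.
\]
Since $d'\leq M$ and $k\geq Ms$, Bernoulli's inequality yields
\[
\E e^{-d'(\rho-1)\sigma}=\left(1+\frac{d'}M(\rho-1)\right)^{-k}\leq\rho^{-kd'/M}\leq\rho^{-d's}.
\]
In view of \eqref{AB2}, this proves the first bound.

The time at which $Z$ reaches $d-R$ is a sum of $k+R$ independent exponential variables whose rates are all at least $d'$. So $\PP(Z_t>d-R)$ is at most the probability that a Poisson variable of mean $d't$ does not exceed $k+R-1\leq Ms+R$. By Chernoff's bound, for every $z\in(0,1]$,
\[
\PP(Z_t>d-R)\leq z^{-Ms-R}\,e^{d't(z-1)}.
\]
Take $z=\frac st+\frac1N(1-\frac st)$. Then $z\geq s/t$, $z\geq1/N$ and $d't(z-1)\leq-(d'-1)(t-s)$. With the convention $s\log(t/s)=0$ for $s=0$, we obtain
\begin{align*}
\log\PP(Z_t>d-R)&\leq R\log N+Ms\log(t/s)-(d'-1)(t-s)\\
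&=R\log N-d'A+(R+\nu)\,s\log(t/s)+(t-s).
\end{align*}
The second bound follows, since $s\log(t/s)\leq t-s\leq\tau$.
\end{proof}

\subsection{proof of Theorem \ref{lower}}
If $d<\max\{2R,\nu\}$, then $N\Psi(t)\leq N\log2\leq K(1+\beta)\log N$ and there is nothing to prove. The same is true if $t>N^2$, since then $N\Psi(t)\leq N\Psi(N^2)\leq K$ by Lemma \ref{Psi}. So we assume $d\geq\max\{2R,\nu\}$ and $t\leq N^2$. In this case $q\leq1/2$ and $\tau\leq K\log N$.

Choose $k$ as in Lemma \ref{eta}. Suppose that \eqref{type} holds with a constant $\gamma\geq0$ for all sufficiently small weights and all initial configurations in $\hat D$. We apply it to the network \eqref{weights} and to $f=g(S)$, let $n\to\infty$ and divide by $q^k$. Lemma \ref{limit} gives
\[
\frac{1-\eta}2\leq\frac{\gamma N\eta}2+\frac\beta R\leq\frac{\gamma N\eta}2+\frac14 .
\]
Hence $\eta(1+N\gamma)\geq1/2$, and so $1+\gamma\geq1/(2N\eta)$. On the other hand, Lemma \ref{eta}, \eqref{both} and the bound $\Psi\leq\log2$ give
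\[
\eta\leq2^{R+2}N^Re^{(R+\nu+1)\tau}e^{-N\Psi(t)}\leq N^{K(1+\beta)}e^{-N\Psi(t)}.
\]
The last two inequalities prove the theorem. \qed

\section{proof of the Poincar\'e inequality for arbitrary weights and initial configurations}\label{secupper}

In this section we rescale time so that $\Lambda=1$, and hence $\delta\leq1$. We fix the weights, the initial configuration $x\in D$ and a bounded function $f$.

Instead of the semigroup method we use random paths, in the tradition of \cite{D-S}. The paths are taken among sequences of spikes rather than among configurations, which is why the weights play no role in the estimates.

\subsection{Technical results}
We start with the usual uniformization of the process. Let $\xi_j=(I_j,U_j)$, $j\geq1$, be independent marks, uniformly distributed on $\{1,\dots,N\}\times[0,1]$, and let $\F_j$ be the $\sigma$-field generated by the first $j$ of them. Put $Y_0=x$ and
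\[
Y_j=\begin{cases}\Delta_{I_j}(Y_{j-1})&\text{if }U_j\leq\phi(Y_{j-1}^{I_j}),\\ Y_{j-1}&\text{otherwise.}\end{cases}
\]
Then $X_t$ has the law of $Y_L$, where $L$ is an independent Poisson variable of mean $a=Nt$. Write
\[
p_j=\PP(L=j),\qquad\En_j=\E\left(f(Y_{j+1})-f(Y_j)\right)^2 .
\]
Since $\En_j=\frac2N\E\,\Gamma(f,f)(Y_j)$, we have
\begin{equation}\label{energy}
\En:=\sum_{j\geq0}p_j\En_j=\frac2NP_t\Gamma(f,f)(x).
\end{equation}
The first lemma replaces the random number of steps by a fixed one.

\begin{Lemma}\label{hardy}
For every integer $0\leq k\leq a$,
\[
\E\left(f(Y_L)-f(Y_k)\right)^2\leq\left(k^2+\frac a{p_k}\right)\En .
\]
\end{Lemma}

\begin{proof}
By the Cauchy--Schwarz inequality the left hand side is at most
\[
\sum_{n\geq0}p_n|n-k|\sum_{n\wedge k\leq j<n\vee k}\En_j .
\]
For $j<k$ the coefficient of $\En_j$ is $\sum_{n\leq j}(k-n)p_n\leq k^2p_j$, because $p_n$ is nondecreasing for $n\leq a$. For $j\geq k$ it is at most $\sum_{n>j}np_n=a\,\PP(L\geq j)$. The ratio $\PP(L\geq j)/p_j=\sum_{i\geq0}a^ij!/(j+i)!$ decreases in $j$, so $\PP(L\geq j)\leq p_j/p_k$ for $j\geq k$.
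\end{proof}

Next we compare $f(Y_k)$ with a constant. We say that a sequence of indices \emph{covers} if it contains each of $1,\dots,N$. For $\ell\geq N$, let $w_\ell$ be the probability that $I_1,\dots,I_\ell$ covers. We call a block of $\ell$ consecutive marks \emph{erasing} if its indices cover and all its variables $U_j$ are at most $\delta$. During an erasing block every proposed spike takes place, whatever the configuration, and every neuron is reset at least once. By \eqref{jump}, the configuration at the end of such a block is a function of the block alone. Define
\[
h=\frac{1_{\{(\xi_1,\dots,\xi_\ell)\text{ is erasing}\}}}{\delta^\ell w_\ell},\qquad h_j=\E[h\mid\F_j],\qquad\chi_j=\E [h_j^2],\qquad c=\E[hf(Y_\ell)].
\]
The following estimate is a form of Thomson's principle for the flow defined by $h$.

\begin{Lemma}\label{flow}
For every $k\geq0$,
\[
\E\left(f(Y_k)-c\right)^2\leq\ell\sum_{j=1}^\ell\chi_j\,\En_{k+j-1}.
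\]
\end{Lemma}

\begin{proof}
Let $\tilde h$ and $\tilde h_j$ be the functions $h$ and $h_j$ evaluated on the marks $\xi_{k+1},\dots,\xi_{k+\ell}$. They are independent of $\F_k$. Since the outcome of an erasing block does not depend on $Y_k$, we have $\E[\tilde hf(Y_{k+\ell})\mid\F_k]=c$. Therefore
\[
c-f(Y_k)=\E\left[\tilde h\left(f(Y_{k+\ell})-f(Y_k)\right)\,\middle|\,\F_k\right]=\sum_{j=1}^\ell\E\left[\tilde h_j\left(f(Y_{k+j})-f(Y_{k+j-1})\right)\,\middle|\,\F_k\right].
\]
We apply the Cauchy--Schwarz inequality to the sum and then to each conditional expectation, and we take expectations.
\end{proof}

For long times the crude bound $\chi_j\leq\E [h^2]=1/(\delta^\ell w_\ell)$ is enough.

\begin{Lemma}\label{long}
If $\ell\geq N$ and $a\geq2\ell$, then
\[
\Var_{P_t}(f)(x)\leq\frac{16\,\ell^2\,e^{2\ell^2/a}}{N\,\delta^\ell w_\ell}\,P_t\Gamma(f,f)(x).
\]
\end{Lemma}

\begin{proof}
Let $J_n=\{n,\dots,n+\ell-1\}$ for $n\leq a$, and $J_n=\{n-\ell,\dots,n-1\}$ for $n>a$. In both cases
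\[
\E\left(f(Y_n)-c\right)^2\leq\frac{4\ell}{\delta^\ell w_\ell}\sum_{j\in J_n}\En_j .
\]
For $n\leq a$ this follows from Lemma \ref{flow} with $k=n$. For $n>a$ we use that lemma with $k=n-\ell$, together with $\E(f(Y_n)-f(Y_{n-\ell}))^2\leq\ell\sum_{j\in J_n}\En_j$.

For $j\in J_n$ the ratio $p_n/p_j$ is at most $(1+\ell/a)^\ell$ in the first case and at most $(1-\ell/a)^{-\ell}$ in the second. Both are at most $e^{2\ell^2/a}$. Every $j$ belongs to at most $2\ell$ of the sets $J_n$. Hence
\[
\Var_{P_t}(f)(x)\leq\sum_np_n\,\E\left(f(Y_n)-c\right)^2\leq\frac{8\,\ell^2e^{2\ell^2/a}}{\delta^\ell w_\ell}\,\En,
\]
and we conclude by \eqref{energy}.
\end{proof}

For intermediate times the crude bound loses an exponential factor. We need to know that $\chi_j$ grows at most geometrically along the block. From now on, $u\lesssim v$ means that $u\leq N^Kv$ for an absolute constant $K$. By Stirling's formula, for $\alpha>0$ and integers $n\geq0$,
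\begin{equation}\label{stirling}
\frac{e^{-\alpha\psi(n/\alpha)}}{e\sqrt{n+1}}\leq\frac{e^{-\alpha}\alpha^n}{n!}\leq e^{-\alpha\psi(n/\alpha)}.
\end{equation}

\begin{Lemma}\label{second}
Let $\log2<t<N^2$. There is an integer $\ell\geq N$ with $|\ell-N\rho\tau|\leq1$ such that
\[
\chi_j\lesssim\delta^{-\ell}\,Q^{j/\ell}\quad\text{for }1\leq j\leq\ell,\qquad\text{where }Q=\rho^Ne^{-N\tau\psi(\ell/(N\tau))}.
\]
\end{Lemma}

\begin{proof}
We use the classical Poissonization of occupancy problems (see \cite{Hol}). In a sequence of uniform indices whose length is Poisson of mean $N\tau$, the numbers of occurrences of $1,\dots,N$ are independent Poisson variables of mean $\tau$. Let $V$ be the length of this sequence conditioned to cover. Then $V$ is a sum of $N$ independent Poisson variables conditioned to be positive, $\E V=N\rho\tau$, and
\begin{equation}\label{V}
\PP(V=\ell)=\rho^N\,\frac{e^{-N\tau}(N\tau)^\ell}{\ell!}\,w_\ell,\qquad\ell\geq N.
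\end{equation}
A convolution of log-concave sequences without internal zeros is log-concave \cite{Hog}. So the linear interpolation of $\ell\mapsto\log\PP(V=\ell)$ is concave on $[N,\infty)$. By Jensen's inequality, its value at $\E V$ is at least minus the entropy of $V$. This entropy is at most that of the geometric law on $\{0,1,\dots\}$ with the same mean, and hence at most $1+\log(1+\E V)$. Therefore one of the integers $\ell\in\{\lfloor\E V\rfloor,\lceil\E V\rceil\}$ satisfies $\PP(V=\ell)\geq1/(e(1+N\rho\tau))$. We fix this $\ell$. Since $\rho\leq2$ and $\tau\leq N^2$, \eqref{V} and \eqref{stirling} give
\begin{equation}\label{one}
1/w_\ell\lesssim Q .
\end{equation}

Consider now two sequences of $\ell$ uniform indices that share their first $j$ terms and are otherwise independent. Let $w_{\ell,j}$ be the probability that both cover. By the definition of $h_j$,
\begin{equation}\label{chi}
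\chi_j=\delta^{-j}\,w_{\ell,j}/w_\ell^2 .
\end{equation}
Put $\theta=j/\ell$. We replace the lengths $j,\ell-j,\ell-j$ of the common part and of the two continuations by independent Poisson variables of means $\theta N\tau$, $(1-\theta)N\tau$ and $(1-\theta)N\tau$. Different indices then occur independently, and a given index occurs in both sequences with probability
\[
F(\theta)=1-2e^{-\tau}+e^{-(2-\theta)\tau}.
\]
By Lemma \ref{Psi} we have $\tau\geq\log2$. Thus $F$ is the sum of a nonnegative constant and an exponential, and so it is log-convex. As $F(0)=\rho^{-2}$ and $F(1)=\rho^{-1}$, the two Poissonized sequences both cover with probability
\[
F(\theta)^N\leq\rho^{-(2-\theta)N}.
\]
This probability is at least $w_{\ell,j}$ times the probability that the three lengths equal $j,\ell-j,\ell-j$. By \eqref{stirling}, the latter is at least $N^{-K}e^{-(2-\theta)N\tau\psi(\ell/(N\tau))}$. (When $\theta=1$ both continuations are empty with probability one.) Hence
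\[
w_{\ell,j}\lesssim Q^{-(2-\theta)}.
\]
Inserting this and \eqref{one} in \eqref{chi} proves the lemma.
\end{proof}

\subsection{proof of Theorem \ref{upper}}
Lemma \ref{hardy} with $k=0$ and \eqref{energy} give
\[
\Var_{P_t}(f)(x)\leq\E\left(f(Y_L)-f(x)\right)^2\leq ae^a\En=2te^{Nt}P_t\Gamma(f,f)(x),
\]
which is \eqref{up1}. For $t\leq2$ this implies \eqref{up2}. For $t\geq2$ we obtain \eqref{up2} from Lemma \ref{long} with $\ell=N$, since $w_N=N!/N^N\geq e^{-N}$ and $2\ell^2/a\leq N$.

We turn to \eqref{up3}. For $t\leq\log2$ it follows from \eqref{up1}. For $t\geq N^2$ we take $\ell=\lceil N\log(2N)\rceil$ in Lemma \ref{long}. Then $a\geq N^3\geq2\ell$, the ratio $\ell^2/a$ is bounded, and $w_\ell\geq1-Ne^{-\ell/N}\geq1/2$. So $C_N(t)\lesssim\delta^{-\ell}$ with $\ell\leq KN\log(2+t)$, which is enough.

It remains to treat $\log2<t<N^2$. Take $\ell$ and $Q$ from Lemma \ref{second}, and let $k=\lfloor Ns\rfloor\leq a$. Since $s+\rho\tau=\rho t$, we have
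\[
|k-Ns|\leq1,\qquad|\ell-N\rho\tau|\leq1,\qquad|k+\ell-N\rho t|\leq2 .
\]
For $1\leq\alpha\leq N^3$, the function $y\mapsto\alpha\psi(y/\alpha)=y\log y-y(1+\log\alpha)+\alpha$ changes by $O(\log N)$ when $y$ moves by at most $2$ within $[0,3N^3]$. We use this for $\alpha=Nt$ and $\alpha=N\tau$. Together with \eqref{stirling} it gives
\[
\frac1{p_k}\lesssim e^{Nt\psi(s/t)}=e^{NA},\qquad\frac Q{p_{k+\ell}}\lesssim\rho^Ne^{N(t-\tau)\psi(\rho)}=e^{NB}.
\]
Both right hand sides equal $e^{N\Psi(t)}$. The sequence $j\mapsto Q^{j/\ell}/p_{k+j}$ is log-convex, so its maximum over $0\leq j\leq\ell$ is attained at an endpoint. Since also $p_{k+j}\leq a\,p_{k+j-1}$ and $a\leq N^3$, Lemma \ref{second} yields
\[
\chi_j\lesssim\delta^{-\ell}e^{N\Psi(t)}\,p_{k+j-1},\qquad1\leq j\leq\ell .
\]
Lemmas \ref{hardy} and \ref{flow} now give
\[
\Var_{P_t}(f)(x)\leq2\,\E\left(f(Y_L)-f(Y_k)\right)^2+2\,\E\left(f(Y_k)-c\right)^2\lesssim\delta^{-\ell}e^{N\Psi(t)}\,\En .
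\]
By Lemma \ref{Psi}, $\ell\leq2N\tau+1\leq KN\log(2+t)$. In view of \eqref{energy}, this is \eqref{up3}. \qed

\section{proof of the sharpness of the bounds}\label{seccor}

We first combine the two theorems.

\begin{proof}[Proof of Corollary \ref{sharp}]
For $\phi\equiv\lambda$ we may take $\delta=\Lambda=\lambda$. Theorem \ref{lower} and \eqref{up3} give
\begin{align*}
N\Psi(\lambda t)-K(1+\beta)\log N&\leq\log(1+\lambda G_N^\beta(t))\\
&\leq\log(1+\lambda C_N(t))\leq N\Psi(\lambda t)+K\log N .
\end{align*}
This is \eqref{exact}, for both constants. Part (a) follows because the maximum of $\Psi$ is $\Psi(\log2)=\log2$.

For part (b), \eqref{tail} shows that for every fixed $\kappa>0$
\[
N\Psi(\kappa N\log N)\sim\frac{\log N}{8\kappa}.
\]
Recall that $\Psi$ decreases on $[1,\infty)$. If $\lambda t_N\geq\kappa N\log N$ for all large $N$, then $N\Psi(\lambda t_N)=O(\log N)$. If $t_N/(N\log N)\to0$ along a subsequence, then $N\Psi(\lambda t_N)/\log N\to\infty$ along it. In both cases we conclude by \eqref{exact}.

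Finally, if $\phi$ is continuous and nondecreasing, we may take $\Lambda=\lambda=\phi(m)$. For $\lambda t\leq\log2$ we have $\Psi(\lambda t)=\lambda t$, so Theorem \ref{lower} matches \eqref{up1}.
\end{proof}

We finish with the estimate quoted after Theorem \ref{lower}, which limits the possible range of $\beta$. By Dynkin's formula,
\[
f(X_t)-f(x)=\mathcal M_t+\int_0^t\Ge f(X_r)\,dr,
\]
where $\mathcal M$ is a martingale with $\E^x[\mathcal M_t^2]=2\int_0^tP_r\Gamma(f,f)(x)\,dr$. The Cauchy--Schwarz inequality gives $(\Ge f)^2\leq2N\Lambda\,\Gamma(f,f)$, so the second moment of the integral term is at most $2N\Lambda t\int_0^tP_r\Gamma(f,f)(x)\,dr$. By Minkowski's inequality, for all weights and all $x\in D$,
\begin{equation}\label{dynkin}
\Var_{P_t}(f)(x)\leq2\left(1+\sqrt{N\Lambda t}\right)^2\int_0^tP_r\Gamma(f,f)(x)\,dr .
\end{equation}
At a fixed time, therefore, a coefficient $\beta$ of order $N$ allows $\gamma=0$ in \eqref{type}, while under the assumptions of Theorem \ref{lower} every $\beta=o(N/\log N)$ forces $\gamma\geq e^{N\Psi(\lambda t)-o(N)}$.

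\end{document}
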